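# Unlearning Without Mixing: How Per-Instance Privacy and Loss Barriers Control Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that noisy fine-tuning can unlearn typical training points long before it mixes. For an arbitrary non-convex loss, we bound the unlearning error by three quantities: the per-instance privacy loss, a spectral version of that loss, and the information about the trained weights that survives fine-tuning. The constant and the exponent in this inequality are optimal. We then bound the surviving information by the loss barrier $B$, modulo permutation, between two retrained models as they are fine-tuned with a common seed. In a high-dimensional regime with $n$ training points, $O(\log(1/B))$ steps unlearn a typical point up to an error polynomially small in $B$, although mixing can take time $e^{\Theta(nB)}$. For losses that are non-convex in only a few directions, the barriers may be arbitrarily high.

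## 1 Introduction

The simplest way to remove a point from a trained model is to delete it from the dataset and continue training. One would like to know when this works for non-convex models, and how many steps it takes.

The existing answer goes through mixing. Chien et al. (2024) show that noisy fine-tuning forgets at a rate set by a log-Sobolev constant. Sepahvand et al. (2025) sharpen the starting value of this decay with per-instance privacy losses. Their bound keeps the log-Sobolev rate, and has an additive term that is small only if training has reached stationarity. On a non-convex loss, both requirements can cost exponential time.

The experiments of Sepahvand et al. are far more encouraging. Fine-tuning succeeds quickly, in a time predicted by the privacy loss, and the loss barrier to a retrained model falls to the level seen between two retrained models. Mixing cannot explain this. At inverse temperature $\beta$, a barrier of height $B$ takes time $e^{\beta B}$ to cross. For $\beta=n=50{,}000$ and $B=0.01$, this is $e^{500}$.

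Our starting point is that mixing asks for too much. It requires the model to forget everything, whereas a deletion request concerns one direction in weight space. Different points push the weights in different directions, and a limited amount of surviving information can record only a limited number of them. We prove an inequality of the form

$$
\mathbb E_x\Big[e^{-\varepsilon_x}\,(\text{unlearning error of }x)^2\Big]\le\tfrac12\,\Gamma\,\mathcal I .
$$

Here $\varepsilon_x$ is the per-instance privacy loss, $\Gamma$ is its spectral version, and $\mathcal I$ is the mutual information between the weights before and after fine-tuning. In the regime of interest, $\varepsilon_x$ is of order one and $\Gamma$ is of order $1/n$. Fine-tuning may therefore retain $o(n)$ nats forever and still unlearn almost every point. A barrier $B$ lets only $O(nB)$ nats survive, so it enters the error polynomially.

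Our contributions are the following.

- **Unlearning Without Mixing.** The inequality holds for every differentiable loss, every training time, and every unlearning procedure that does not use the deleted point (Theorem 4.1).
- **Loss Barriers as a Certificate.** A barrier measured on a pair of runs bounds the fraction of points that fine-tuning fails to unlearn (Theorem 4.2). To our knowledge, this is the first certified unlearning guarantee derived from linear mode connectivity.
- **Exponential Separation from Mixing.** If the non-convexity is confined to $r$ directions, only $\tilde O(r)$ nats survive a logarithmic number of steps (Proposition 4.4).
- **Speedup over Retraining.** Logarithmically many steps suffice after polynomially long training (Corollary 4.6), and after training to equilibrium (Proposition 4.7).
- **Matching Lower Bounds.** The constant $\frac12$ and the exponent $\varepsilon_x$ are optimal, and the barrier term is optimal up to a logarithm (Proposition 4.8).

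## 2 Related Work

**Certified unlearning.** For non-convex losses, the log-Sobolev bound of Chien et al. (2024) is exponential in the squared radius of the domain divided by the noise variance. Mu and Klabjan (2024) rewind to a checkpoint, with noise that grows exponentially in the training time. Koloskova et al. (2025) certify arbitrary models by clipping and adding noise, which can cost much of the accuracy (Dolgova and Stich, 2026). Benarroch et al. (2026) give per-instance certificates for contractive updates. These guarantees cover every request. We allow a small fraction of exceptional requests, and in exchange certify ordinary noisy fine-tuning on landscapes that do not mix.

**Loss barriers.** Frankle et al. (2020) measure barriers along segments between trained networks. Entezari et al. (2022) and Ainsworth et al. (2023) study them modulo permutation. Sepahvand et al. (2025) and Cheng and Amiri (2026) use connectivity to evaluate unlearning empirically.

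**Information constraints.** That a channel of small capacity cannot preserve many orthogonal signals is familiar from distributed estimation (Shamir, 2014; Braverman et al., 2016). The closest result is due to Barnes and Özgür (2021), who bound the trace of the Fisher information by the mutual information when scores are sub-Gaussian. Theorem 4.1 is a sharp, non-infinitesimal counterpart for adaptive training trajectories.

Information-theoretic generalization bounds (Xu and Raginsky, 2017) do not give such a result, because an unlearning adversary knows all the other data. To that adversary, the single parity bit of a binary dataset reveals any chosen entry. Per-instance privacy is what excludes this behavior.

## 3 Preliminaries and Problem Setup

Fix a retain set $S$, and let the point to be deleted be $x\sim\mathcal P$. If the training set is i.i.d. from $\mathcal P$ and a uniformly random point is deleted, this is the situation conditionally on $S$. We write $\mathrm{TV}$ for total variation and $D_\alpha$ for Rényi divergence. The Hellinger distance is given by $H^2(\rho,\rho')=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2$, and satisfies $\mathrm{TV}\le H$.

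### 3.1 Training and Fine-Tuning with Noisy Gradient Descent

Let $g(x,w)=\nabla_w\ell(w,x)$ for $w\in\mathbb R^d$. For a dataset $E$, let $\mathcal L_E=\frac1n\sum_{z\in E}\ell(\cdot,z)$, where the normalizer $n$ is fixed. A step on $E$ is

$$
w_{t+1}=w_t-\eta\big(\nabla\mathcal L_E(w_t)+\lambda w_t+\sigma\xi_t\big),\qquad \xi_t\sim N(0,I).
$$

The initialization is independent of the data, and the inverse temperature is $\beta=2/(\eta\sigma^2)$. Appendix B treats minibatches.

**Definition 3.1 (Unlearning Error).** Let $\rho_x$ be the law of the weights after $T$ steps on $S\cup\{x\}$ and then $k$ steps on $S$. Let $\rho$ be their law after $T+k$ steps on $S$. The unlearning error is $e_k(x)=\mathrm{TV}(\rho_x,\rho)$.

A bound $e_k(x)\le\delta$ is $(0,\delta)$-unlearning of this request in the sense of Sekhari et al. (2021). It holds against an adversary who knows $S$, $x$ and all the final weights.

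**Definition 3.2 (Privacy Losses).** Let $P(x,\alpha)$ be the $\alpha$-Rényi divergence of the trajectory $(w_0,\dots,w_T)$ on $S\cup\{x\}$ from the trajectory on $S$. Fix $\delta\in(0,1)$ and an order $\alpha>1$, which may depend on $x$. The *per-instance* and *spectral* privacy losses are

$$
\varepsilon_x=P(x,\alpha)+\frac{\ln(1/\delta)}{\alpha-1},\qquad
\Gamma=\frac{T\gamma}{n^2\sigma^2},\qquad\text{where}\quad
\gamma=\sup_w\big\|\mathbb E_x\,g(x,w)g(x,w)^\top\big\|_{\rm op}.
$$

We assume both are finite. The accountant of Thudi et al. (2024) bounds $P(x,\alpha)$ from gradient norms. In particular, let $V=T\sup_w\|g(x,w)\|^2/(n\sigma)^2$. Gaussian composition gives $P(x,\alpha)\le\alpha V/2$, so a suitable $\alpha$ gives

$$
\varepsilon_x\le V/2+\sqrt{2V\ln(1/\delta)}.\tag{1}
$$

Squared gradient norms average to the trace of $\mathbb E_x\,gg^\top$, whereas $\Gamma$ involves only its top eigenvalue. Consider a two-layer network of any width, with fixed output weights of norm at most one, and with 1-Lipschitz activation and outer loss. For an input $z$ and a weight perturbation $M$, we have $\langle g,M\rangle^2\le\|Mz\|^2$. Isotropic inputs thus give $\gamma\le1$, while $\|g\|^2$ can be as large as the input dimension.

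### 3.2 Symmetries, Information and Barriers

Let $\mathcal G$ be a finite group of orthogonal matrices that preserves the initialization law and every $\ell(\cdot,z)$. Neuron permutations are the main example, and the trivial group is always allowed.

**Definition 3.3 (Retained Information).** For the run on $S$ alone, let $\mathcal I_k=I(w_T;\mathsf g\,w_{T+k})$, where $\mathsf g\in\mathcal G$ is uniform and independent of the run.

This quantity is non-increasing in $k$ and does not involve the request. Neither does the following experiment.

**Definition 3.4 (Twin Runs).** Train two independent models on $S$ for $T$ steps, and let $R^2$ be their mean squared distance. Continue both on $S$ with the same noise. Initially and after each step, replace the second model by the point of its $\mathcal G$-orbit nearest to the first. Write $(v_j,v_j')$ for the pair after $j$ steps.

The loss barrier between two models is

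$$
\operatorname{err}(v,v')=\max_{0\le s\le1}\big[\mathcal L_S(sv+(1-s)v')-s\mathcal L_S(v)-(1-s)\mathcal L_S(v')\big].
$$

At $j=0$, this is a barrier between two aligned retrained models, which Sepahvand et al. use as their baseline.

To interpret our bounds, we use the *proportional regime*. There $\beta=n$ and $\|g\|^2=O(n)$, while $\eta,\lambda,\gamma,R$ and the smoothness constants are of order one. Each training step then adds $O(1)$ to $V$ and $O(1/n)$ to $\Gamma$.

## 4 Per-Instance Unlearning Analysis Without Mixing

### 4.1 An Information Bound on the Unlearning Error

**Theorem 4.1.** *There are laws $\tilde\rho_x$ with $\mathrm{TV}(\tilde\rho_x,\rho_x)\le\delta$ and $d\tilde\rho_x/d\rho\le e^{\varepsilon_x}$ such that*

$$
\mathbb E_x\big[e^{-\varepsilon_x}(e_k(x)-\delta)_+^2\big]\le
\mathbb E_x\big[e^{-\varepsilon_x}H^2(\tilde\rho_x,\rho)\big]\le\tfrac12\,\Gamma\,\mathcal I_k .
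$$

*The same holds if fine-tuning is replaced, in both runs, by any randomized map $w_T\mapsto Y$ that does not use $x$. In that case $\mathcal I_k$ is replaced by $I(w_T;Y)$ for the run on $S$.*

The proof is in Appendix A.1. It shows that weighted averages over $x$ of the likelihood ratios concentrate exponentially during training, and then conditions on the final model.

Since the density ratio is bounded, the theorem also gives an approximate Rényi guarantee through $D_2(\tilde\rho_x\|\rho)\le4e^{\varepsilon_x}H^2(\tilde\rho_x,\rho)$.

The last statement covers methods based on sparsity. If the model is pruned and quantized to $m$ bits before further training on $S$, then $I(w_T;Y)\le m\ln2$, whatever the architecture.

### 4.2 Loss Barriers Bound the Retained Information

In this subsection, assume that $\nabla\mathcal L_S$ is $L$-Lipschitz and that $\mathcal L_S+\frac\mu2\|w\|^2$ is convex, where $0<\lambda\le\mu\le L$. The negative curvature $\mu$ may exceed the weight decay $\lambda$ by any factor. Let $\eta\le\lambda/(2L^2)$, and put

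$$
J=\Big\lceil\frac1{2\eta\mu}\Big\rceil,\qquad A=2\Gamma\beta\mu=\eta T\gamma\mu\,(\beta/n)^2 .
$$

**Theorem 4.2.** *Let $k\ge J$, and suppose that the twin runs satisfy $\mathbb E\operatorname{err}(v_j,v'_j)\le B$ for all $j<k-J$. Then*

$$
\mathcal I_k\le4\beta\mu\,\mathbb E\|v_{k-J}-v'_{k-J}\|^2
\le4\beta\mu\Big(R^2e^{-\eta\lambda(k-J)/2}+\frac{32\mu B}{\lambda^2}\Big).\tag{2}
$$

*Consequently,*

$$
\mathbb E_x\big[e^{-\varepsilon_x}(e_k(x)-\delta)_+^2\big]\le A\Big(R^2e^{-\eta\lambda(k-J)/2}+\frac{32\mu B}{\lambda^2}\Big).\tag{3}
$$

The proof is in Appendix A.2. The hypothesis concerns only the mean barrier between models that are actually visited. Markov's inequality turns (3) into a number of steps.

**Corollary 4.3.** *Fix $\varepsilon>0$ and $p\in(0,1)$. In the setting of Theorem 4.2, suppose that*

$$
B\le\frac{p\,\delta^2\lambda^2e^{-\varepsilon}}{64A\mu}
\qquad\text{and}\qquad
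k\ge J+\frac2{\eta\lambda}\Big(\varepsilon+\ln\frac{2AR^2}{p\,\delta^2}\Big).
$$

*Then the points with $\varepsilon_x\le\varepsilon$ and $e_k(x)>2\delta$ have $\mathcal P$-probability at most $p$.*

The two quantities studied by Sepahvand et al. thus have different roles. The privacy loss sets the number of steps, and the barrier sets the attainable accuracy.

In the proportional regime, the right side of (3) does not grow with $n$ or $d$. A direct coupling argument would bound a KL divergence by the right side of (2), which is of order $nB$. Theorem 4.1 removes this factor of $n$.

The hypotheses allow very slow mixing. The loss $\mathcal L_S(w)=Be^{-\lambda w_1^2/B}$ has $L=\mu=2\lambda$ and no barrier above $B$. With weight decay, it is a double well of depth $\Theta(B)$, so its Langevin diffusion has relaxation time $e^{\Theta(\beta B)}$ (Kramers, 1940).

### 4.3 High Barriers in a Few Directions

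Small barriers are not the only reason for little information to survive.

**Proposition 4.4.** *Let $\mathcal L_S(w)=\mathcal L_0(w)+U(Mw)$. Suppose that $\mathcal L_0$ is convex and $L$-smooth, that $M$ has $r\ge1$ orthonormal rows, and that $\|\nabla U\|\le G_U$. If $\lambda>0$ and $\eta(L+\lambda)\le1$, then for all $k\ge1$,*

$$
\mathcal I_k\le1+rk\ln\Big(1+\frac{2G_U}{\eta\lambda\sigma}\Big)+\frac{\beta R^2}{4\eta}\,e^{-2\eta\lambda k}.
$$

The proof is in Appendix A.3. The function $U$ may have any number of wells, of any depth. In the proportional regime with $G_U$ polynomial in $n$, the retained information is $O(r\ln^2n)$ after $\lceil\ln n/(\eta\lambda)\rceil$ steps.

### 4.4 Long Training Runs

Privacy losses grow with $T$, so the factor $e^{\varepsilon_x}$ is costly after long training. We can avoid this because the model also forgets while it trains.

Let $D=(x_1,\dots,x_n)$ be i.i.d. from $\mathcal P$, and let $S$ omit $x_n$. Assume that $\|g\|\le G$ and

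$$
\mathbb E\sup_w\Big\|\frac1n\sum_{i}g(x_i,w)g(x_i,w)^\top\Big\|_{\rm op}\le\bar\gamma .
$$

**Theorem 4.5.** *Fix an integer $\tau\ge1$. Suppose that, for every $t\le T$, the runs on $S$ and on $D$ both have $I(w_t;\mathsf g\,w_{t+\tau})\le\mathcal I$ on average over the data. Let $\varepsilon$ be the right side of (1) with $V=\tau G^2/(n\sigma)^2$. Then, for all $k\ge\tau$,*

$$
\mathbb E\,e_k(x_n)\le\Big\lceil\frac T\tau\Big\rceil\left(\delta+\sqrt{\frac{e^{\varepsilon}\,\tau\bar\gamma\,\mathcal I}{2n^2\sigma^2}}\right).
$$

The proof is in Appendix A.4. Only the privacy loss of a single window appears in the exponent.

**Corollary 4.6.** *Consider the proportional regime with $\bar\gamma=O(1)$ and $G^2\le\lambda n/50$. In each case below, assume the stated hypotheses on both $S$ and $D$, uniformly over training times $t\le T$, and let $T,k\ge\tau$.*

1. *Under the hypotheses of Theorem 4.2 with $0<B\le\frac12$, take $\tau=J+\lceil2\ln(1/B)/(\eta\lambda)\rceil$. Then $\mathbb E\,e_k(x_n)=O(TB^{3/8})$.*
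2. *Under the hypotheses of Proposition 4.4 with $G_U$ polynomial in $n$, take $\tau=\lceil\ln n/(\eta\lambda)\rceil$. Then $\mathbb E\,e_k(x_n)=O(T\sqrt r\,n^{-3/8})$.*

For example, take $r=O(1)$ and $T=n^{1/3}$. Then $O(\log n)$ steps unlearn all but a vanishing fraction of the training points, with vanishing error, although mixing may take time $e^{\Omega(n)}$. Fine-tuning is needed for this conclusion: with linear losses, the error before fine-tuning can be of the constant order $G/\sqrt{\lambda n}$.

Chien et al. study models trained to equilibrium. For the Langevin diffusion in that setting, we need neither a factor of $T$ nor a condition on $G$.

**Proposition 4.7.** *Let $0\le\ell\le1$, and let $\mathcal L_S$ be as in Section 4.2. Write $\pi_E\propto\exp(-\beta\mathcal L_E-\beta\lambda\|w\|^2/2)$. Let $\rho_{x,t}$ be the law at time $t$ of*

$$
dw=-(\nabla\mathcal L_S(w)+\lambda w)\,dt+\sqrt{2/\beta}\,dW,\qquad w_0\sim\pi_{S\cup\{x\}}.
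$$

*Start two such diffusions from independent samples of $\pi_S$, at mean squared distance $R^2$. Align them once and drive them by the same $W$. If their mean barrier is at most $B$ up to time $t$, then*

$$
\mathbb E_x\,D_2(\rho_{x,t}\|\pi_S)\le\frac\gamma2\Big(\frac\beta n\Big)^2e^{2\beta/n}\Big(R^2e^{-\lambda t}+\frac{8\mu B}{\lambda^2}\Big).
$$

The proof is in Appendix A.5.

### 4.5 Tightness and Limitations

**Proposition 4.8.** *In Theorem 4.1, stated for general maps $w_T\mapsto Y$:*

1. *The constant $\frac12$ cannot be lowered.*
2. *The weight $e^{-\varepsilon_x}$ cannot be replaced by $e^{-c\varepsilon_x}$ for any $c<1$, even with a larger constant.*

*For fine-tuning itself:*

3. *For all $1\le r\le d$, there is an instance in which the left side of (3) is $\Omega(r/d)$ and the right side is $O((r/d)\ln(ed/r))$. Without the barrier term, (3) is false.*

The proof is in Appendix A.6.

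Our guarantees are averages over the request, and they do not identify the exceptional points. They are useful when the privacy losses are moderate and the gradients span many directions. The twin barrier can be estimated, but we do not prove that it is small for deep networks. The proof also needs it along the twin runs, and not only at their start. Finally, we do not claim sharp bounds for the joint deletion of a large group.

## 5 Conclusion

To unlearn a typical point, fine-tuning need only reduce the retained information below $e^{-\varepsilon_x}/\Gamma$, a threshold that can be as large as the dataset. Small loss barriers ensure this after logarithmically many steps, and so does non-convexity of low rank. This gives the privacy losses and barriers measured by Sepahvand et al. a precise role in a certificate. Identifying the exceptional points efficiently, so that only those requests trigger retraining, remains open.

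## Impact Statement

These results may help to calibrate and audit deletion procedures. An average guarantee should not be presented to an individual as a guarantee for their own record.

## References

- S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. ICLR, 2023.
- J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math., 2006.
- L. Barnes, A. Özgür. Fisher information and mutual information constraints. ISIT, 2021.
- H. Benarroch, J. Atif, O. Cappé. Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602, 2026.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
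- J. Cheng, H. Amiri. Understanding machine unlearning through the lens of mode connectivity. arXiv:2607.23970, 2026.
- E. Chien, H. Wang, Z. Chen, P. Li. Langevin unlearning. NeurIPS, 2024.
- P. Dolgova, S. Stich. Sequential subspace noise injection prevents accuracy collapse in certified unlearning. arXiv:2601.05134, 2026.
- R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.
- W. Feller. Two singular diffusion problems. Ann. of Math., 1951.
- J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin. Linear mode connectivity and the lottery ticket hypothesis. ICML, 2020.
- A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui, S. Koyejo. Certified unlearning for neural networks. ICML, 2025.
- H. Kramers. Brownian motion in a field of force and the diffusion model of chemical reactions. Physica, 1940.
- S. Mu, D. Klabjan. Rewind-to-delete: Certified machine unlearning for nonconvex functions. arXiv:2409.09778, 2024.
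- A. Sekhari, J. Acharya, G. Kamath, A. Suresh. Remember what you want to forget. NeurIPS, 2021.
- N. M. Sepahvand, A. Thudi, B. Isik, A. Bhattacharyya, N. Papernot, E. Triantafillou, D. Roy, G. K. Dziugaite. Leveraging per-instance privacy for machine unlearning. ICML, 2025.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
- S. Tatikonda, S. Mitter. Control under communication constraints. IEEE Trans. Automat. Control, 2004.
- A. Thudi, H. Jia, C. Meehan, I. Shumailov, N. Papernot. Gradients look alike: Sensitivity is often overestimated in DP-SGD. USENIX Security, 2024.
- A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

## Appendix A: Proofs

### A.1 Theorem 4.1

We prove a more general statement, which is also used for Theorem 4.5. Let a *reference run* follow $w_{t+1}=F(w_t)-\eta\sigma\xi_t$. Let the *$x$-run* have the same initial law, with $\xi_t$ replaced by $\xi_t+u_t(x,w_t)$. Define $\varepsilon_x$ from these two trajectories as in Definition 3.2, and put

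$$
\Gamma_t=\sup_w\big\|\mathbb E_x\,u_t(x,w)u_t(x,w)^\top\big\|_{\rm op},\qquad\Gamma=\sum_{t<T}\Gamma_t .
$$

**Lemma A.1.** *Draw $Y$ from $w_T$ by a Markov kernel that does not depend on $x$. Let $\rho$ and $\rho_x$ be the laws of $Y$ in the two runs. There are laws $\tilde\rho_x\le e^{\varepsilon_x}\rho$ with $\mathrm{TV}(\tilde\rho_x,\rho_x)\le\delta$ and*

$$
\mathbb E_x\big[e^{-\varepsilon_x}H^2(\tilde\rho_x,\rho)\big]\le\tfrac12\Gamma\,I(w_T;Y),
$$

*where the information is computed in the reference run.*

*Proof.* The case $\Gamma=0$ is trivial, so assume $\Gamma>0$.

**Step 1: stopped likelihood ratios.** Write $\xi_t=W_{t+1}-W_t$ for a Brownian motion $W$. Let $\mathbb P$ be the law of $(w_0,W)$, and compute the iterates by the reference recursion. For $s\in[0,T]$, put $u_x(s)=u_{\lfloor s\rfloor}(x,w_{\lfloor s\rfloor})$ and

$$
Z_x(s)=\exp\Big(\int_0^su_x\cdot dW-\frac12\int_0^s\|u_x\|^2\Big).
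$$

Conditioning one step at a time shows that $Z_x$ is a continuous martingale. Under $\mathbb P_x=Z_x(T)\,\mathbb P$, the iterates form the $x$-run. Since $Z_x(T)$ is a function of the iterates, $\mathbb E Z_x(T)^\alpha=e^{(\alpha-1)P(x,\alpha)}$.

Let $s_x$ be the first time that $Z_x$ reaches $e^{\varepsilon_x}$, and let $\tilde Z_x(s)=Z_x(s\wedge s_x)$. Then $\tilde Z_x\le e^{\varepsilon_x}$. The probability measures $\tilde{\mathbb P}_x=\tilde Z_x(T)\,\mathbb P$ and $\mathbb P_x$ agree on $\{s_x>T\}$. By optional stopping and Jensen's inequality,

$$
\mathrm{TV}(\tilde{\mathbb P}_x,\mathbb P_x)\le\mathbb E\big[\tilde Z_x(T)\mathbf 1_{s_x\le T}\big]
\le e^{-(\alpha-1)\varepsilon_x}\,\mathbb E Z_x(T)^\alpha=\delta .
$$

Let $\tilde\rho_x$ be the law of $Y$ under $\tilde{\mathbb P}_x$. It has the first two required properties.

**Step 2: an exponential moment.** Put $c=\Gamma/2$ and $\omega_x=e^{-\varepsilon_x}$. We claim that every bounded measurable function $x\mapsto\theta_x$ with $\sup_x\theta_x<1/c$ satisfies

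$$
\ln\mathbb E\exp\Big(\mathbb E_x\big[\omega_x\theta_x\tilde Z_x(T)\big]\Big)\le\mathbb E_x\Big[\frac{\omega_x\theta_x}{1-c\theta_x}\Big].\tag{4}
$$

Here $\mathbb E_x$ averages over $x$ with the path held fixed. We use the Riccati equation of the branching diffusion of Feller (1951). Define

$$
h_x(s)=\frac{\theta_x}{1-\frac12\theta_x\int_s^T\Gamma_{\lfloor s'\rfloor}\,ds'},\qquad
\Phi(s)=\mathbb E_x\big[\omega_xh_x(s)\tilde Z_x(s)\big].
$$

The function $h$ is bounded, and $h_x'=-\frac12\Gamma_{\lfloor s\rfloor}h_x^2$. Since $\omega_x\tilde Z_x\le1$ and $\mathbb E_x\|u_x(s)\|^2\le d\,\Gamma$, the stochastic Fubini theorem applies and gives

$$
d\Phi=-\tfrac12\Gamma_{\lfloor s\rfloor}\,\mathbb E_x\big[\omega_xh_x^2\tilde Z_x\big]\,ds+m(s)\cdot dW,
\qquad m(s)=\mathbb E_x\big[\omega_xh_x\tilde Z_x\mathbf 1_{s<s_x}\,u_x\big].
$$

Apply Cauchy–Schwarz to the inner product of $m(s)$ with a unit vector. Using $\omega_x\tilde Z_x\le1$ again,

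$$
\|m(s)\|^2\le\Gamma_{\lfloor s\rfloor}\,\mathbb E_x\big[\omega_x^2h_x^2\tilde Z_x^2\big]
\le\Gamma_{\lfloor s\rfloor}\,\mathbb E_x\big[\omega_xh_x^2\tilde Z_x\big].\tag{5}
$$

Hence $\Phi(T)-\Phi(0)\le\int m\cdot dW-\frac12\int\|m\|^2$. The exponential of the right side has mean at most one, which proves (4).

**Step 3: conditioning on the output.** Let $\mathbb P^y$ be the conditional law of $(w_0,W)$ given $Y=y$ in the reference run. The density of $\tilde\rho_x$ with respect to $\rho$ is $f_x(y)=\int\tilde Z_x(T)\,d\mathbb P^y$.

Fix $y$. The Donsker–Varadhan inequality $\int\Phi(T)\,d\mathbb P^y\le\mathrm{KL}(\mathbb P^y\|\mathbb P)+\ln\mathbb Ee^{\Phi(T)}$ holds for every admissible $\theta$. With $a_x=1-c\theta_x$, it combines with (4) to give

$$
\mathbb E_x\Big[\omega_x\Big(f_x(y)+1-a_xf_x(y)-\frac1{a_x}\Big)\Big]\le c\,\mathrm{KL}(\mathbb P^y\|\mathbb P).
$$

Take $a_x$ to be $f_x(y)^{-1/2}$ clipped to $[1/j,j]$. As $j$ increases from $1$ to $\infty$, the inner bracket increases from $0$ to $(\sqrt{f_x(y)}-1)^2$. By monotone convergence,

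$$
\mathbb E_x\big[\omega_x(\sqrt{f_x(y)}-1)^2\big]\le c\,\mathrm{KL}(\mathbb P^y\|\mathbb P).
$$

Integrate over $y\sim\rho$. The right side becomes $c\,I((w_0,W);Y)$, which equals $c\,I(w_T;Y)$ because $Y$ depends on the path only through $w_T$. ∎

For Theorem 4.1, let the reference run use $S$, and take $u_t=g/(n\sigma)$ and $Y=\mathsf g\,w_{T+k}$. The update commutes in law with $\mathcal G$, so $\rho$ and $\rho_x$ are invariant and are also the laws of $Y$. Finally, $e_k(x)\le\delta+H(\tilde\rho_x,\rho)$. ∎

### A.2 Theorem 4.2

Write $F(w)=(1-\eta\lambda)w-\eta\nabla\mathcal L_S(w)$. The assumptions give $\eta\lambda\le\eta\mu\le\frac12$.

**Step 1: a small barrier gives approximate monotonicity.** Fix $v\ne v'$. Put $\Delta=v-v'$, $b=\operatorname{err}(v,v')$ and $N=\mu\|\Delta\|^2$. Let $\phi(s)$ be the function maximized in the definition of the barrier. Then $\phi(0)=\phi(1)=0$, and

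$$
b\ge\phi(s)\ge s\phi'(0)-Ns^2/2\qquad(0\le s\le1).
$$

Taking $s=1$ in the second inequality gives $\phi'(0)\le N/2$. If $\phi'(0)>0$, we may therefore take $s=\phi'(0)/N$, and obtain $\phi'(0)\le\sqrt{2bN}$. Symmetrically, $-\phi'(1)\le\sqrt{2bN}$. Thus

$$
\langle\nabla\mathcal L_S(v)-\nabla\mathcal L_S(v'),\Delta\rangle=\phi'(1)-\phi'(0)\ge-2\sqrt{2\mu b}\,\|\Delta\|.\tag{6}
$$

**Step 2: the twins approach each other.** We have $(1-\eta\lambda)^2\le1-\frac32\eta\lambda$ and $\eta^2L^2\le\frac12\eta\lambda$. Expanding the square gives

$$
\|F(v)-F(v')\|^2\le(1-\eta\lambda)\|\Delta\|^2+2\eta\big(-\langle\nabla\mathcal L_S(v)-\nabla\mathcal L_S(v'),\Delta\rangle\big)_+.\tag{7}
$$

By (6), the last term is at most $4\eta\sqrt{2\mu b}\,\|\Delta\|\le\frac12\eta\lambda\|\Delta\|^2+16\eta\mu b/\lambda$. The shared noise cancels, and alignment only decreases the distance. So $r_j=\mathbb E\|v_j-v_j'\|^2$ satisfies $r_0\le R^2$ and

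$$
r_{j+1}\le(1-\eta\lambda/2)\,r_j+16\eta\mu B/\lambda .
$$

Iterating proves the second inequality in (2).

**Step 3: from distance to divergence.** Let $K$ be the kernel of one step on $S$. We claim that

$$
\mathrm{KL}\big(K^J(v,\cdot)\,\|\,K^J(v',\cdot)\big)\le4\beta\mu\|v-v'\|^2.\tag{8}
$$

This is a standard shifted coupling (Arnaudon et al., 2006; Altschuler and Chewi, 2023). By (7) and the bound on negative curvature, $F$ increases squared distances by a factor of at most $1+2\eta\mu$.

Let $z_j$ be a run from $v$ with noise $\xi_j$. Set $z'_0=v'$ and

$$
z'_{j+1}=F(z'_j)-\eta\sigma\xi_j+\zeta_j,\qquad \zeta_j=\frac{F(z_j)-F(z'_j)}{J-j}.
$$

By induction, $\|z_j-z'_j\|\le(1+2\eta\mu)^{j/2}(1-j/J)\|\Delta\|$. In particular, $z'_J=z_J$. Since $\eta\mu J\le1$, we also have $\|\zeta_j\|^2\le e^2\|\Delta\|^2/J^2$.

The chain rule bounds the divergence of the path $z'$ from an unshifted run started at $v'$ by

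$$
\sum_{j<J}\frac{\mathbb E\|\zeta_j\|^2}{2\eta^2\sigma^2}\le\frac{e^2\|\Delta\|^2}{2\eta^2\sigma^2J}\le\frac{e^2}2\,\beta\mu\|\Delta\|^2 .
$$

Data processing gives (8).

**Step 4: from divergence to information.** Let $Q_j(w)$ be the law obtained by taking $j$ steps from $w$ and applying a uniform $\mathsf g\in\mathcal G$. It depends only on the orbit of $w$, so alignment does not affect it. Given the initial twins, $Q_k(v_0)$ and $Q_k(v_0')$ are therefore the conditional means of $Q_J(v_{k-J})$ and $Q_J(v'_{k-J})$.

The orbits of $v_0$ and $v_0'$ are independent and identically distributed. Two applications of the convexity of KL give

$$
\mathcal I_k\le\mathbb E\,\mathrm{KL}\big(Q_k(v_0)\|Q_k(v'_0)\big)\le\mathbb E\,\mathrm{KL}\big(Q_J(v_{k-J})\|Q_J(v'_{k-J})\big).
$$

Now (8) and data processing give the first inequality in (2). Theorem 4.1 gives (3). ∎

### A.3 Proposition 4.4

We track the run from a quantized description of its non-convex force, as in control under communication constraints (Tatikonda and Mitter, 2004).

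Let $\varrho=\eta\lambda\sigma$. Choose a $\varrho$-net of the ball of radius $G_U$ in $\mathbb R^r$ with at most $(1+2G_U/\varrho)^r$ points. Let $q_j$ be a net point nearest to $\nabla U(Mw_{T+j})$. The map $F_0(w)=(1-\eta\lambda)w-\eta\nabla\mathcal L_0(w)$ is $(1-\eta\lambda)$-Lipschitz. Define

$$
z_0=\mathbb Ew_T,\qquad z_{j+1}=F_0(z_j)-\eta M^\top q_j-\eta\sigma\xi_{T+j}.
$$

Each step contracts $\|w_{T+j}-z_j\|$ by the factor $1-\eta\lambda$ and adds at most $\eta\varrho$. Hence

$$
\|w_{T+k}-z_k\|\le e^{-\eta\lambda k}\|w_T-\mathbb Ew_T\|+\eta\sigma .
$$

Let $m$ and $\hat m$ be $w_{T+k}$ and $z_k$ before the last noise term is added. Then $\hat m$ is a function of $q_0,\dots,q_{k-1}$ and of noise independent of $w_T$. So $I(w_T;\hat m)$ is at most the entropy of $(q_j)_{j<k}$, which is at most $rk\ln(1+2G_U/\varrho)$.

Given everything before the last noise term, $w_{T+k}$ has law $N(m,\eta^2\sigma^2I)$. Comparing it with $N(\hat m,\eta^2\sigma^2I)$ gives

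$$
I(w_T;w_{T+k}\mid\hat m)\le\frac{\mathbb E\|m-\hat m\|^2}{2\eta^2\sigma^2}\le\frac{R^2e^{-2\eta\lambda k}}{2\eta^2\sigma^2}+1,
$$

where we used $\mathbb E\|w_T-\mathbb Ew_T\|^2=R^2/2$. Add the two bounds and substitute $\eta^2\sigma^2=2\eta/\beta$. ∎

### A.4 Theorem 4.5 and Corollary 4.6

For $E\in\{S,D\}$, let $K_E$ be the kernel of one step on $E$, and let $\nu^E_t$ be the law after $t$ such steps. Let $\kappa$ denote the large parenthesis in the theorem. For $t\le T$ and $s=(t-\tau)_+$, we claim that

$$
\mathbb E\,\mathrm{TV}\big(\nu^S_sK_D^{t-s}K_S^\tau,\ \nu^S_{t+\tau}\big)\le\kappa,\qquad
\mathbb E\,\mathrm{TV}\big(\nu^D_sK_S^{t-s}K_D^\tau,\ \nu^D_{t+\tau}\big)\le\kappa.\tag{9}
$$

For the first bound, condition on $S$. Apply Lemma A.1 to the run on $S$, with $u=g/(n\sigma)$ on steps $s,\dots,t-1$ and $u=0$ earlier. Take $Y=\mathsf g\,w_{t+\tau}$. The privacy losses are at most $\varepsilon$ by (1), and $\gamma\le\bar\gamma$ by Jensen's inequality. Cauchy–Schwarz over $x_n$ and $S$ gives the claim.

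For the second bound, condition on $D$ and use the run on $D$ as the reference. Index the perturbations by a uniform $i\in\{1,\dots,n\}$, with $u=-g(x_i,\cdot)/(n\sigma)$ on the same steps. Lemma A.1 bounds the average over $i$ in terms of the empirical gradient matrix. Cauchy–Schwarz over $D$ then gives $\kappa$. By exchangeability, the expected average equals the expected term for $i=n$.

Now define

$$
a(t)=\mathbb E\,\mathrm{TV}(\nu^D_tK_S^\tau,\nu^S_{t+\tau}),\qquad
a'(t)=\mathbb E\,\mathrm{TV}(\nu^S_tK_D^\tau,\nu^D_{t+\tau}).
$$

For $t\le\tau$, both are at most $\kappa$ by (9). For $t>\tau$, replacing $\nu_t^D$ by $\nu^S_{t-\tau}K_D^\tau$ costs at most $a'(t-\tau)$. So (9) gives $a(t)\le a'(t-\tau)+\kappa$, and likewise $a'(t)\le a(t-\tau)+\kappa$. Hence $a(T)\le\lceil T/\tau\rceil\kappa$. Further steps on $S$ cannot increase total variation, which proves the theorem.

For the corollary, $\beta=n$ gives $V=\tau\eta G^2/(2n)\le\tau\eta\lambda/100$ and $\tau\bar\gamma/(n\sigma)^2=O(\tau/n)$. Also $\lceil T/\tau\rceil\le2T/\tau$.

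In case 1, take $\delta=B$. Then $V\le\frac1{50}\ln(1/B)+O(1)$, so

$$
\varepsilon\le0.21\ln(1/B)+O\big(\sqrt{\ln(1/B)}\big)
$$

and $e^\varepsilon=O(B^{-1/4})$. By (2), $\mathcal I=O(nB)$. Thus $\kappa=O(\sqrt\tau\,B^{3/8})$.

In case 2, take $\delta=1/n$. Then $V\le\frac1{100}\ln n+O(1)$, so $e^\varepsilon=O(n^{1/6})$. By Proposition 4.4, $\mathcal I=O(r\ln^2n)$. Thus $\kappa=O(\sqrt r\,n^{-5/12}\ln^{3/2}n)=O(\sqrt r\,n^{-3/8})$. ∎

### A.5 Proposition 4.7

Let $K_t$ be the semigroup of the diffusion, and let $f_x=d\pi_{S\cup\{x\}}/d\pi_S$. This density is $e^{-\beta\ell(\cdot,x)/n}$ divided by a constant that is at least $e^{-\beta/n}$. By reversibility, $d\rho_{x,t}/d\pi_S=K_tf_x$, which is a $\mathcal G$-invariant function.

Write $(v_t,v'_t)$ for the coupled diffusions and $\Delta_t=v_t-v'_t$. By Jensen's inequality,

$$
D_2(\rho_{x,t}\|\pi_S)\le\operatorname{Var}_{\pi_S}(K_tf_x)
=\tfrac12\mathbb E\big(K_tf_x(v_0)-K_tf_x(v_0')\big)^2
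\le\tfrac12\mathbb E\big(f_x(v_t)-f_x(v'_t)\big)^2 .
$$

We have $|f_x(v)-f_x(v')|\le(\beta/n)e^{\beta/n}|\ell(v,x)-\ell(v',x)|$. Integrating the gradient along the segment gives $\mathbb E_x(\ell(v,x)-\ell(v',x))^2\le\gamma\|v-v'\|^2$.

Finally, (6) gives

$$
\frac d{dt}\|\Delta_t\|^2\le-\lambda\|\Delta_t\|^2+\frac{8\mu}\lambda\operatorname{err}(v_t,v'_t).
$$

Hence $\mathbb E\|\Delta_t\|^2\le R^2e^{-\lambda t}+8\mu B/\lambda^2$. Combining these bounds proves the claim. ∎

### A.6 Proposition 4.8

In all three parts, let $w_0=0$, let $\mathcal G$ be trivial, and let $x$ be uniform on $\{1,\dots,d\}$. The loss of $x$ is $-G$ times the $x$-th coordinate of $w$. With $V=TG^2/(n\sigma)^2$, we have $\Gamma=V/d$.

For parts 1 and 2, take $T=1$, $\mathcal L_S=0$ and $\eta\sigma=1$. The weights are standard Gaussian, and including $x$ shifts coordinate $x$ by $\sqrt V$.

**Part 1.** Let $Y$ add independent $N(0,s^2I)$ noise. Then

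$$
\tfrac12\Gamma I(w_T;Y)=\tfrac V4\ln(1+s^{-2}),\qquad H^2(\rho_x,\rho)=2\big(1-e^{-V/(8(1+s^2))}\big).
$$

Take $\delta=V^2$ and let $V\to0$. Then $\varepsilon_x\to0$, and replacing $\rho_x$ by $\tilde\rho_x$ changes $H$ by at most $\sqrt{2\delta}=o(\sqrt V)$. The ratio of the two sides of the Hellinger bound tends to $1/((1+s^2)\ln(1+s^{-2}))$. This tends to one as $s\to\infty$.

**Part 2.** Let $Y$ be the set of coordinates that exceed $\sqrt V$. Without $x$, each belongs to $Y$ independently with probability $p\le e^{-V/2}$. Therefore

$$
\Gamma I(w_T;Y)\le Vp\ln(e/p)\le V(1+V/2)e^{-V/2}.
$$

The event $\{x\in Y\}$ shows that every point has error at least $\frac12-p$. Fix $\delta=0.1$ and let $V\to\infty$. Since $\varepsilon_x\le(1+o(1))V/2$, no inequality with weight $e^{-c\varepsilon_x}$ and $c<1$ can hold.

**Part 3.** Let $\Pi$ project onto $r$ coordinates, and take $\mathcal L_S(w)=-\frac\lambda2\|\Pi w\|^2$. Then $L=\mu=\lambda$. Take $k=T$ and $\delta=0.1$, and choose $G$ so that $V=1$.

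In these $r$ coordinates the loss cancels the weight decay, so the run on $S$ is a Gaussian random walk. If $x$ is one of them, it shifts the final mean by $1/\sqrt2$ standard deviations, and $e_k(x)\ge0.27$. Since $\varepsilon_x\le3$, the left side of (3) is $\Omega(r/d)$ for every $T$.

The projected difference $\Pi(v_j-v_j')$ of the twins is constant in $j$. Their mean barrier is therefore

$$
B=\tfrac\lambda8\,\mathbb E\|\Pi(v_0-v'_0)\|^2=\frac{r\eta\lambda T}{2\beta}.
$$

Also $A=2\beta\lambda/d$ and $R^2\le4d\eta T/\beta$. The right side of (3) is thus at most

$$
8\eta\lambda T\,e^{-\eta\lambda(T-J)/2}+32\,\eta\lambda T\,r/d .
$$

For $T=J+\lceil2\ln(d/r)/(\eta\lambda)\rceil$, this is $O((r/d)\ln(ed/r))$. As $T\to\infty$, the first term tends to zero while the left side does not, so the barrier term is necessary. ∎

## Appendix B: Minibatches

Suppose that each point enters each batch independently with probability $q$, and that the sum of gradients is divided by $qn$. Define $P(x,\alpha)$ for the trajectory together with the batches drawn from $S$. Assume that $\bar v_x=\sup_w\|g(x,w)\|/(qn\sigma)$ is finite, and put

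$$
\ln\kappa_x=\bar v_x^2/2+\bar v_x\sqrt{2\ln(T/\delta)} .
$$

Then Theorem 4.1 holds with the same $\Gamma$, with $\varepsilon_x+2\ln\kappa_x$ in place of $\varepsilon_x$, and with additive error $2\delta$.

To see this, add the batches from $S$ to the filtration in Lemma A.1, and discard the points with $\bar v_x=0$, which have no error. On step $t$, let $v=g(x,w_t)/(qn\sigma)$ and

$$
E_s=\exp\big(v\cdot(W_s-W_t)-\|v\|^2(s-t)/2\big).
$$

The likelihood ratio is now $Z_x(s)=Z_x(t)(1-q+qE_s)$. It satisfies

$$
dZ_x=Z_x\,a_s\,\frac{g(x,w_t)}{n\sigma}\cdot dW,\qquad a_s=\frac{E_s}{1-q+qE_s}.
$$

Stop also when $E_s$ reaches $\kappa_x$. Under $\mathbb P_x$, the drift of $W$ on this step is $v$ or $0$, according to whether $x$ is sampled. The Brownian maximal inequality bounds the extra stopping probability by $\delta/T$ per step.

Before stopping, $a_s\le\kappa_x$. So (5) holds with $\omega_x=e^{-\varepsilon_x}\kappa_x^{-2}$, and the rest of the proof is unchanged.

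Theorem 4.2 holds with the same substitutions, provided the twins share their batches and the batch loss $\hat{\mathcal L}$ satisfies

$$
\eta\,\mathbb E\|\nabla\hat{\mathcal L}(v)-\nabla\hat{\mathcal L}(v')\|^2\le\tfrac\lambda2\|v-v'\|^2\qquad\text{for all }v,v'.
$$

Indeed, (7) then holds in expectation over the batch. Steps 2 and 3 of Appendix A.2 carry over with squared distances replaced by their expectations.
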